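\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem,cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\States}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cC}{\mathrm{C}}
\newcommand{\cL}{\mathrm{L}}
\newcommand{\Reg}{\mathrm{Reg}_k^\star}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Adr}{\mathsf{Adr}}
\newcommand{\Nxt}{\mathsf{Nxt}}
\newcommand{\Ans}{\mathsf{Ans}}
\newcommand{\Cnt}{\mathsf{Cnt}}
\newcommand{\Car}{\mathsf{Car}}
\newcommand{\pstep}[1]{\par\smallskip\noindent\textbf{#1}\quad}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Time and Memory Lower Bounds for Regret-Optimal Control of Finite-State Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
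\maketitle

\begin{abstract}
We study the cost of minimizing worst-case regret against a benchmark that sees $k$ disturbances ahead. Polatov and Sabag solve this problem by a dynamic program with $N=|\States|^2|\W|^k$ states, and their controller has $|\States||\W|^k$ memory states. We prove that neither quantity can be reduced by more than a polylogarithmic factor, for any fixed $|\W|\ge2$, when $|\States|$ is large and at least a fixed power of $k$. Specifically, every deterministic word-RAM algorithm needs $N/\log^{O(1)}N$ steps to find the optimal regret or an optimal action, and deterministic optimal controllers can need $\Omega(|\States||\W|^k/\log^3N)$ memory states. The bounds use no complexity assumption, and they hold even when the benchmark attains the non-causal optimum. We then fix the system and vary the lookahead of the robust benchmark, with a discount factor satisfying $\gamma^k\ge1/2$. The sets of depths $k$ that a threshold on the normalized regret can single out are exactly those decidable in time $2^{O(k)}$, and one system with $19$ states needs $2^{k-1}$ memory states even for near-optimal control.
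\end{abstract}

\section{Introduction}
\label{sec:introduction}

A controller for an uncertain system can be designed for a stochastic model, for the worst case, or for small regret against a better-informed policy. For a finite system
\begin{align}
s_{t+1}=f(s_t,a_t,w_t),
\label{eq:dynamics}
\end{align}
with state $s_t\in\States$, action $a_t\in\A$ and disturbance $w_t\in\W$, the first two designs are dynamic programs (DPs) on $\States$. Polatov and Sabag~\cite{PS} showed that the third is also a DP when the benchmark has $k$ steps of lookahead. Its state is the triple
\begin{align}
x_t=\big(s_t^\cC,\ s_{t-k}^\cL,\ w_{t-k}^{t-1}\big),
\label{eq:tracking}
\end{align}
made of the controller's state, the benchmark's delayed state and the last $k$ disturbances. There are $|\States|^2|\W|^k$ such triples, and the inventory experiment in~\cite{PS} stops at $k=3$.

One may hope to compress this triple. The controller never acts on a preview, so the window in~\eqref{eq:tracking} serves only to account for the benchmark. Also, the benchmarks of interest are optimal policies, which have more structure than arbitrary tables. In the linear-quadratic setting, even a benchmark with infinite lookahead leads to a finite-dimensional controller~\cite{SGLH}.

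We show that for finite systems no general compression exists. The three entries of~\eqref{eq:tracking} can act as three independent parts of the memory of a two-player game, and the game can verify a computation of length nearly $|\States|^2|\W|^k$. The main difficulty is to make the window hold data. The system is too small to check that the data are preserved, and an optimal benchmark cannot be told to check them. We arrange the rewards so that checking is the benchmark's best course.

\medskip\noindent\textbf{Related work:}
The paper~\cite{PS} gives the upper bound and no lower bound. Regret against the non-causal optimum was studied by Hunter, P\'erez and Raskin~\cite{HPR} as regret against word strategies. For a fixed discount factor, they prove NP-completeness of the zero-regret problem and PSPACE-completeness of a gap problem. These results have no lookahead parameter and give no unconditional time bound. In delay games, exponential lookahead can be necessary~\cite{KZ}, but there the lookahead belongs to the player being designed. For the simulation preorder, which is also a game on pairs of states, Groote and Martens~\cite{GM} prove a quadratic bound assuming the Strong Exponential Time Hypothesis. Like them, we use Wehar's device~\cite{WeharThesis} of dividing variables between two automata.

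Unconditional polynomial lower bounds by diagonalization go back at least to~\cite{AIK}; see also~\cite{Berkholz}. Recent work gives near-quadratic bounds for automata problems on multitape Turing machines~\cite{Wehar,BM}, and an $n^{\Omega(k)}$ bound for $k$-dimensional Weisfeiler--Leman equivalence that covers random-access machines (RAMs)~\cite{WL}. To lose only polylogarithmic factors on a RAM, we use two ideas from the cyclic-circuit simulations of Heath, Kolesnikov and Ostrovsky~\cite{HKO} and Heath~\cite{Heath}. One is to keep memory in a tree of records that are read once. The other is to route reads through a network whose decisions depend only on earlier reads. We prove the form of their simulation that we need, in which the name of a node can be changed in place into the name of a neighbor. Having one player write a computation while the other contests it is a standard use of alternation~\cite{CKS}.

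\medskip\noindent\textbf{Contributions:}
\begin{itemize}
\item For large $|\States|\ge k^c$, we prove that deterministic algorithms need $|\States|^2|\W|^k$ steps, up to polylogarithmic factors. On the class of systems used, a matching upper bound holds for the threshold problem.
\item In the same range, we prove that the memory of the controller of~\cite{PS} is optimal among deterministic controllers, up to polylogarithmic factors.
\item For a fixed system with the robust benchmark and $\gamma^k\ge1/2$, we characterize the sets of depths $k$ that a regret threshold can define. We also show that exponential memory can be needed for constant accuracy in the normalized regret.
\end{itemize}

Section~\ref{sec:setting} defines the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:examples} constructs the two families of examples, Section~\ref{sec:proofs} gives the proofs, and Section~\ref{sec:conclusions} lists what remains open.

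\section{Setting and Problem Formulation}
\label{sec:setting}

We recall the model of~\cite{PS} and then specify how time and memory are measured.

\subsection{Notation}
We write $w_i^j=(w_i,\dots,w_j)$ and $\mathbf w=(w_0,w_1,\dots)$, and we put
\[
S=|\States|,\qquad N=S^2|\W|^k,\qquad \lambda=\lceil\log_2N\rceil,\qquad \gamma^\infty=0 .
\]
An integer $q\ge2$ is fixed, and $\Sigma=\{0,\dots,q-1\}$. A string $z\in\Sigma^n$ is identified with an integer in base $q$, and $z[i]$ is its $i$th digit from the left. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $q$ and on the algorithm under discussion. The exponents $c,c_0,c_1,c_2$ are absolute.

\subsection{Benchmarks and Regret}
A system consists of finite sets $\States,\A,\W$, the dynamics~\eqref{eq:dynamics}, rational rewards $r(s,a,w)$ and an initial state $s_0$. For $\gamma\in(0,1)$, the return of a policy is $V(\pi;\mathbf w)=\sum_{t\ge0}\gamma^tr(s_t,a_t,w_t)$. All policies are deterministic. A causal policy chooses $a_t$ from $w_0^{t-1}$, and a $k$-lookahead policy chooses it from $w_0^{t+k-1}$. A benchmark is a rule $a_t^\cL=\beta(s_t^\cL,w_t^{t+k-1})$. For causal $\pi$, let
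\[
\Regret(\pi)=\sup_{\mathbf w}\big\{V(\beta;\mathbf w)-V(\pi;\mathbf w)\big\},
\qquad
\Reg=\inf_\pi\Regret(\pi).
\]
The infimum is attained~\cite[Thm.~1]{PS}.

A benchmark is \emph{robust} if, from every state and window, it maximizes the worst-case return among $k$-lookahead policies. This is the benchmark used in the experiments of~\cite{PS}. It is \emph{stochastic} if it instead maximizes the expected return under some i.i.d.\ law with full support. The \emph{non-causal optimum} on $\mathbf w$ is the largest return of any action sequence from $s_0$.

\subsection{Time and Memory}
An algorithm is a deterministic word-RAM program. Its words have $O(\lambda)$ bits, and it has the usual arithmetic, Boolean, shift, comparison and indirect-addressing instructions. It receives $k$, $\gamma$, $s_0$ and the tables of $f$ and $r$.

A causal policy has memory set $\Xi$ if it can be written as
\[
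a_t=\mu_t(s_t,\xi_t),\qquad \xi_{t+1}=\eta_t(s_t,\xi_t,w_t),\qquad \xi_t\in\Xi .
\]
The clock and the controller's own state are free. By~\eqref{eq:tracking}, the optimal policy of~\cite{PS} needs at most $S|\W|^k$ memory states.

\section{Main Results}
\label{sec:main}

A lower bound would say little if its difficulty were hidden in an artificial benchmark. We therefore start with a class of systems on which all the natural benchmarks have the same return.

\begin{definition}[Race]
\label{def:race}
A \emph{race} has $\A=\W=\Sigma$. Its states are $s_0$, two absorbing states $\top,\bot$ with zero reward, and two disjoint sets $\States^\cC,\States^\cL$ with entry states $e^\cC,e^\cL$. A transition from either set stays in that set, moves to $\bot$, or moves to $\top$. Its reward is $1$ in the last case and $0$ otherwise. At $s_0$, the next state and reward are
\[
\begin{array}{c|cc}
 & w_0=0 & w_0\ne0\\\hline
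a_0=0 & (e^\cC,0) & (\bot,3)\\
a_0\ne0 & (e^\cL,1) & (\bot,0)
\end{array}
\]
\end{definition}

Let $\beta_0$ be the following benchmark. At $s_0$ it plays $1$ if $w_0=0$, and $0$ otherwise. Elsewhere it plays $0$ if playing $0$ throughout the window would lead to $\top$, and $1$ otherwise.

\begin{definition}[Resolved race]
A race is \emph{$k$-resolved} if, with lookahead $k$, the rule $\beta_0$, every robust benchmark and every stochastic benchmark attain the non-causal optimum on every $\mathbf w$.
\end{definition}

In a resolved race, regret refers to any of these benchmarks. We consider two tasks. The \emph{value task} is to decide whether $\Reg\le1$. The \emph{action task} is to output the action $a_1$ that some regret-optimal policy takes after $w_0=0$.

\begin{theorem}[Time]
\label{thm:time}
There is an absolute constant $c$ with the following property. For either task and every algorithm, there is $S_1$ such that for all $k\ge1$, all $S\ge\max\{S_1,k^c\}$ and all rational $\gamma\in(0,1)$ with denominator at most $N^2$, some $k$-resolved race with $S$ states makes the algorithm err or run for more than
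\[
\frac{S^2|\W|^k}{\lambda^c}
\]
steps. This remains true if the table of $\beta_0$ is supplied with the input. The race satisfies $\Reg\le1$ or $\Reg\ge1+\gamma^N$.

Conversely, the value task can be solved in $O(S^2|\W|^k)$ steps on every $k$-resolved race with $S\ge k^2$.
\end{theorem}

\begin{theorem}[Memory]
\label{thm:memory}
For all $k\ge1$ and all sufficiently large $S\ge k^4$, there is a $k$-resolved race with $S$ states in which, for every $\gamma\in(0,1)$, every causal policy with $\Regret(\pi)<\Reg+\gamma^{2\lambda^2}$ has
\[
\Omega\big(S|\W|^k/\lambda^3\big)
\]
memory states.
\end{theorem}

Thus no deterministic algorithm beats a single sweep of the Regret--Bellman operator of~\cite{PS} by more than a polylogarithmic factor. The two costs also multiply. For binary disturbances and $k=\lfloor\log_2S\rfloor$, the tables of $f$ and $r$ have $O(S)$ entries and the bound is nearly $S^3$. In comparison, a causal robust controller for a race is found in $O(S)$ steps by backward search from $\top$.

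For fixed $\gamma$ the margin $\gamma^N$ is tiny, so Theorem~\ref{thm:time} concerns exact solution. For $\gamma=1-1/(2N)$ the margin is at least $1/2$, and the bound applies to estimating $\Reg$ with error below $1/4$.

\subsection*{One system for all lookahead depths}
The races above grow with $k$. We next fix the system, including its rewards, and keep the lookahead within the effective horizon by requiring $\gamma^k\ge1/2$. For the value $\gamma=0.995$ used in~\cite{PS}, this means $k\le138$.

\begin{definition}[Regret spectrum]
A set $\mathcal K\subseteq\{2,3,\dots\}$ is a \emph{regret spectrum} if there is one system such that, for all $k\ge2$, all $\gamma\in(0,1)$ with $\gamma^k\ge1/2$ and every robust $k$-lookahead benchmark,
\[
(1-\gamma)\Reg\le1\iff k\in\mathcal K .
\]
\end{definition}

\begin{theorem}[A fixed system]
\label{thm:fixed}
\leavevmode
\begin{enumerate}[label=(\roman*)]
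\item A set $\mathcal K\subseteq\{2,3,\dots\}$ is a regret spectrum if and only if membership of $k$ is decidable in deterministic time $2^{O(k)}$.
\item There is one system for which deciding $(1-\gamma)\Reg\le1$ is 2EXPTIME-complete, where the input is $k$ in binary, $\gamma=1-1/(2k)$ and the benchmark is robust.
\item There is one system with $19$ states such that, for $k\ge2$, $\gamma^k\ge1/2$ and every robust benchmark, every causal policy with $(1-\gamma)(\Regret(\pi)-\Reg)<1/48$ has at least $2^{k-1}$ memory states.
\end{enumerate}
\end{theorem}

For example, some system meets the regret threshold exactly when $k$ is prime. In particular, the optimal regret need not be monotone in the lookahead of the robust benchmark.

\subsection*{The finite-horizon case}
\begin{corollary}
\label{cor:finite}
Consider undiscounted returns over a horizon $T$ with $N<T\le N^2$, and let the benchmark be $\beta_0$ with its window padded by zeros. For the same ranges of $S$ and $k$, the lower bound of Theorem~\ref{thm:time} holds for distinguishing optimal regret at most $1$ from at least $2$. The bound of Theorem~\ref{thm:memory} holds for every policy whose regret exceeds the optimum by less than $1$.
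\end{corollary}

\section{Examples}
\label{sec:examples}

Both examples encode a game between two players, Prover and Refuter. The controller plays Refuter. The disturbance plays Prover and also repeats the controller's moves, which makes them visible to the benchmark.

\medskip\noindent\textbf{Register race: }
A \emph{register game} has $n$ registers with values in $\Sigma$, initially zero, and a finite set $\Lambda$ of lines. The initial line is never re-entered, and the accepting line is absorbing. Each line accesses one specified register. In a round at line $\ell$, Refuter chooses $u\in\Sigma$ and then Prover chooses $v\in\Sigma$. If the accessed register holds $d$, a table gives $(\ell',d')=\delta(\ell,u,v,d)$. The register becomes $d'$ and the line becomes $\ell'$. Prover wins if the accepting line is reached, and Refuter wins otherwise. One player has a winning strategy, and a winning Prover needs at most $|\Lambda|q^n$ rounds.

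Let $m=\max\{0,k-4\}$ and $n=2h+m$. Divide the registers into $h$ \emph{C-registers}, $h$ \emph{L-registers} and $m$ \emph{window registers}. From time $1$ on, read the disturbances in rounds of $K=m+3$ slots,
\[
u,\ v,\ y_1,\dots,y_m,\ d .
\]
The symbols $u,v,d$ determine the lines and the written values $d'$ through $\delta$. The \emph{stored value} of a C- or L-register is the last value written to it, or zero if there is none. The symbol $y_j$ reports window register $j$. Its \emph{due value} is zero in the first round. In a later round, it is the previous round's $d'$ if that round accessed register $j$, and the previous round's $y_j$ otherwise. There are three kinds of fault:
\begin{itemize}
\item an \emph{echo fault}, when $w_t$ differs from the controller's action in a $u$- or $y$-slot;
\item a \emph{read fault}, when $d$ differs from the stored value of the accessed register, or from the current $y_j$ if window register $j$ is accessed;
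\item a \emph{copy fault}, when $y_j$ differs from its due value.
\end{itemize}

A state of $\States^\cC$ holds the slot, the line and the C-registers. It also has a buffer for $u$, $v$ and the $y_j$ of the accessed register, which is cleared after each round. It moves to $\top$ at an echo fault, and at a read fault on a C-register or a window register. Otherwise it updates this information.

A state of $\States^\cL$ holds the slot, the line, the L-registers, $u$, $v$ and a \emph{token}. The token is initially empty, and may later be a pair $(j,e)$. Actions matter only in $y$-slots.
\begin{itemize}
\item In slot $y_j$, the state moves to $\top$ if the token is $(j,e)$ with $e\ne w_t$, or if the line is initial and $w_t\ne0$. Otherwise, action $0$ keeps the token and any other action replaces it by $(j,w_t)$.
\item In slot $d$, a read fault on an L-register leads to $\bot$. Otherwise, an accepting new line leads to $\top$. In the remaining case the line and the L-registers are updated, and a token $(j,e)$ becomes $(j,d')$ if window register $j$ was accessed.
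\end{itemize}
This race has $O(k^2|\Lambda|q^h)$ states, and it can be padded with unreachable states. No state holds more than one window register.

\medskip\noindent\textbf{Ring system: }
A \emph{ring game} has a finite set $\Lambda$ of lines, some of which are targets, a finite alphabet $\Gamma$, an output map $o:\Lambda\to\Gamma$ and a table $\delta$. With parameter $k$, play starts at a line $\ell_1$. At time $t\ge1$, Refuter chooses a bit $u_t$, then Prover chooses a bit $v_t$, and
\begin{align}
\ell_{t+1}=\delta(\ell_t,d_t,u_t,v_t),\qquad d_t=o\big(\ell_{\max\{1,\,t-k+1\}}\big).
\label{eq:ring}
\end{align}
Prover wins if a target is reached. The start line is not a target, is never re-entered, and is the only line with output $\#$. Its transition ignores $d_t$.

The associated system does not depend on $k$ or $\gamma$. Its actions are pairs $(d,u)\in\Gamma\times\{0,1\}$, and we call $d$ the \emph{claim}. Its disturbances are the \emph{ordinary} letters $(d,u,v)$, a \emph{challenge} $?_d$ for each $d\in\Gamma$, and a letter $\dagger$. To \emph{settle at $p$} means to receive reward $p$ now and to enter an absorbing state with reward $p$.

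The C-part has a state for each line. In a target line it settles at $-1$. In any other line $\ell$, under action $(d,u)$:
\begin{itemize}
\item a letter $(d,u,v)$ that repeats the action gives reward $0$ and leads to $\delta(\ell,d,u,v)$;
\item the challenge $?_d$ with the same $d$ makes it settle at $6$;
\item every other letter makes it settle at $11$.
\end{itemize}

The L-part has a waiting state for each line, a holding state $[e]$ for each $e\in\Gamma$, a prize state and its own absorbing states.
\begin{itemize}
\item In waiting state $\ell$, a letter that is not ordinary makes it settle at $0$. On an ordinary letter $w$, an action with $u=0$ gives reward $0$ and leads to $\delta(\ell,w)$. An action with $u=1$ \emph{commits}: it gives reward $1$ and leads to $[o(\ell)]$.
\item In $[e]$, an ordinary letter gives reward $1$ and keeps the state, and $\dagger$ makes it settle at $-2$.
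\item On $?_d$, the state $[\#]$ settles at $5$ if $d=\#$ and at $10$ otherwise. A state $[e]$ with $e\ne\#$ settles at $0$ if $d=e$, and otherwise moves to the prize state with reward $0$.
\item The prize state pays $10$ per step until $\dagger$ makes it settle at $0$.
\end{itemize}
We then add a bonus of $12$ to every reward in the L-part.

At $s_0$, if $w_0\ne\dagger$, an action with $u=0$ leads to the start line of the C-part with reward $0$. An action with $u=1$ leads to the start line of the L-part with reward $12$. If $w_0=\dagger$, these actions settle at $13$ and at $0$, respectively.

\section{Proofs}
\label{sec:proofs}

In a race with $w_0=0$, a trajectory \emph{finishes} at the time of its transition into $\top$. Let $\tau^\cL$ be the earliest finishing time of any action sequence that is at $e^\cL$ at time $1$. Let $\tau^\cC$ be the finishing time of a given causal policy with $a_0=0$. Both may be infinite.

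In a resolved race, a policy with $a_0\ne0$ has regret at least $3$. A policy with $a_0=0$ loses nothing if $w_0\ne0$, and if $w_0=0$ then
\begin{align}
V(\beta;\mathbf w)-V(\pi;\mathbf w)=1+\gamma^{\tau^\cL}-\gamma^{\tau^\cC}.
\label{eq:race}
\end{align}
Hence its regret is at most $1$ exactly when $\tau^\cC\le\tau^\cL$ on every such sequence.

In a register race, a policy with $a_0=0$ and a Prover strategy determine an \emph{honest sequence}. It has $w_0=0$, no echo fault and no read fault. Its symbols $v$ follow the Prover strategy until the first copy fault or acceptance, and are zero afterwards.

\begin{lemma}
\label{lem:race}
The register race is $k$-resolved, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item If Refuter wins the game, then $\Reg\le1$.
\item On an honest sequence, $\tau^\cC=\infty$, and $\tau^\cL$ is the time of the first copy fault or acceptance. In particular, if Prover wins after the opening $u=a_1$ chosen by $\pi$, then $\Regret(\pi)\ge1+\gamma^{K|\Lambda|q^n}$.
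\end{enumerate}
\end{lemma}

\begin{proof}
If $w_0\ne0$, all the benchmarks play $0$ and earn $3$. If $w_0=0$, they enter $\States^\cL$, which yields at least $1$, while $\States^\cC$ yields at most $\gamma$.

Suppose slot $y_j$ is reached with token $(j,e)$. In the previous round the token was either placed on $y_j$ or found equal to it, and it then received any write to register $j$. So $e$ is the due value. It follows that a trajectory in $\States^\cL$ can finish only at a copy fault or at acceptance.

Let $\tau$ be the first time of either event. If $\tau=\infty$, or a read fault on an L-register occurs by time $\tau$, no trajectory finishes. Assume neither holds. If the event is acceptance or a fault in the first round, every trajectory finishes at $\tau$.

Otherwise $m\ge1$, so $K=k-1$. At time $\tau-K$ the benchmark is still in $\States^\cL$, and its window ends with $w_\tau$. Playing $1$ and then zeros finishes at $\tau$ on every continuation of this window, and nothing finishes earlier. A robust benchmark must therefore finish at $\tau$ on every continuation. A stochastic benchmark must do so almost surely. It then does so always, since the event depends on finitely many disturbances and the law has full support. The rule $\beta_0$ either plays $1$ at time $\tau-K$ or finds that zeros already finish at $\tau$. In both cases it continues with zeros and finishes at $\tau$. Thus $\tau^\cL=\tau$, and the race is resolved.

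For (a), let the controller play a winning Refuter strategy in the $u$-slots and the due values in the $y$-slots. Suppose $\tau^\cL<\tau^\cC$. Up to and including time $\tau^\cL$, there is no echo fault and no read fault on a C-register or a window register. There is none on an L-register either, because $\tau^\cL$ is finite. Without echo faults there are no copy faults. The disturbances therefore describe a legal accepting play against Refuter's winning strategy, a contradiction.

For (b), an honest sequence has none of the faults that end a trajectory in $\States^\cC$, and none that lead to $\bot$. Until a copy fault occurs, it describes a legal play. Against a winning Prover strategy, a copy fault or acceptance occurs within $|\Lambda|q^n$ rounds. Now apply~\eqref{eq:race}.
\end{proof}

\begin{lemma}
\label{lem:ram}
Let $P$ be a RAM program with word length $\omega$, whose input is given in its processor registers, and let $n\ge2$. In time polynomial in $n$, $\omega$ and the lengths of $P$ and its input, one can build a register game with $n$ registers and the following property. If $P$ halts within $(q^{n-1}-1)/(2\omega+4)$ steps and outputs a bit, then Prover wins after the opening $u$ if and only if this bit is $\min\{u,1\}$.
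\end{lemma}

\begin{proof}
The proof has four steps. The first two use the ideas of~\cite{HKO,Heath}. The last two turn the resulting network into a game with $n$ registers.

\pstep{Step 1: A recurrence with distinct addresses.}
Put $M=q^{n-1}$. We construct a string $\sigma_0$ over $\Sigma$ and an acyclic circuit $\Phi$ with gates $\Sigma^2\to\Sigma$. They define, for $0\le t<M$,
\begin{align}
\sigma_{t+1}=\Phi(\sigma_t,\rho_t),\qquad
\rho_t=\begin{cases}\sigma_{\alpha_t},&\alpha_t<M,\\ 0\cdots0,&\alpha_t\ge M,\end{cases}
\label{eq:rec}
\end{align}
where the \emph{address} $\alpha_t\in\Sigma^n$ is a fixed field of $\sigma_t$. The addresses will be distinct, with $\alpha_t\le t$ or $\alpha_t\ge M$. If $P$ halts in the stated time, its output will be $\sigma_{M-1}[1]$.

View the memory of $P$ as a binary tree of depth $\omega$. A leaf record holds a word, and an inner record holds two pointers. A pointer is either nil, meaning an all-zero subtree, or a time $t$, meaning the record in a designated field of $\sigma_t$. The string $\sigma_t$ also holds a clock, a phase counter, the processor state of $P$, the root pointer and a buffer for one root-to-leaf path.

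An instruction accesses one memory cell, possibly a dummy one, and takes $2\omega+4$ steps of~\eqref{eq:rec}. The first $\omega+1$ steps fetch the path to that cell, using default records below a nil pointer. One step executes the instruction. The next $\omega+1$ steps place updated copies of the path's records in the designated field, from leaf to root, each inner record pointing to the new copy of its child on the path. The last step updates the root pointer. A step that fetches nothing uses $\alpha_t=M+t<q^n$. After $P$ halts, the output stays in the first digit.

Between instructions, the records reachable from the root have distinct times and have never been fetched. Indeed, an instruction fetches only the records of one path, and it replaces all of them. So the addresses are distinct. Each step applies word operations to polynomially many digits, so $\sigma_0$ and $\Phi$ can be built in polynomial time.

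\pstep{Step 2: Routing by single-digit changes.}
Call $t\in\{0,\dots,M-1\}$ a \emph{request}. For $0\le j\le n$, let $p_j(t)$ be the first $j$ digits of $\alpha_t$, and let $\kappa_j(t)$ be the number of earlier requests with the same prefix. Since addresses are distinct, $\kappa_j(t)<q^{n-j}$. Let $\nu_j(t)\in\Sigma^n$ be $p_j(t)$ followed by $\kappa_j(t)$ written with $n-j$ digits. Each $\nu_j$ is injective, $\nu_0(t)=t$ and $\nu_n(t)=\alpha_t$.

A \emph{node} is a tuple $\theta=(j,l,b,z)$ with $0\le j<n$, $0\le l\le n-j$, $b\in\Sigma$ and $z\in\Sigma^n$. Request $t$ \emph{visits} it if $b=\alpha_t[j+1]$, and $z$ consists of the first $n-l$ digits of $\nu_j(t)$ and the last $l$ digits of $\nu_{j+1}(t)$. Thus $z=\nu_j(t)$ when $l=0$, and $z=\nu_{j+1}(t)$ when $l=n-j$.

Every node has at most one visitor. For $l=n-j$ this is the injectivity of $\nu_{j+1}$. For $l<n-j$, suppose $t<t'$ both visit. They share $p_{j+1}$, $\lfloor\kappa_j/q^l\rfloor$ and $\kappa_{j+1}\bmod q^l$. The first two equalities give
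\[
0<\kappa_{j+1}(t')-\kappa_{j+1}(t)\le\kappa_j(t')-\kappa_j(t)<q^l,
\]
which contradicts the third.

\pstep{Step 3: A sound and complete set of rules.}
We use the following statements.
\begin{itemize}
\item A \emph{wire statement} says that $t<M$ and that a given wire of $\Phi$ carries a given digit on input $(\sigma_t,\rho_t)$. For input wires we write $\sigma_t[i]=d$, $\alpha_t[i]=d$ or $\rho_t[i]=d$.
\item $\Adr_i(\theta)=d$, $\Nxt_i(\theta)=d$ and $\Ans_i(\theta)=d$ say that $\theta=(j,l,b,z)$ has a visitor $t$ and that $d$ is digit $i$ of $\alpha_t$, $\nu_{j+1}(t)$ and $\rho_t$, respectively.
\item Write $z$ as a prefix $p$ of length $j$ followed by a number $\kappa$. Then $\Cnt_{j,b,i}(z)=d$ says that at least $\kappa$ requests have prefix $p$, and that $d$ is digit $i$ of the following $n$-digit count: the number of requests, among the first $\kappa$ with prefix $p$, whose next digit is $b$.
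\item $\Car_{j,b,i}(z)=\chi$ says that there is a $(\kappa+1)$st request with prefix $p$, and that $\chi$ is the carry into digit $i$ when this request is included in the count. The carry into digit $n$ is the increment, $0$ or $1$.
\end{itemize}

A \emph{link} is a pair of nodes $\theta\to\theta'$ together with a statement, its \emph{guard}. Let $\theta=(j,l,b,z)$. If $l<n-j$, there is a link to $(j,l+1,b,z')$ for every $z'$ that agrees with $z$ outside digit $n-l$. Its guard is $\Nxt_{n-l}(\theta)=z'[n-l]$. If $l=n-j$ and $j<n-1$, there is a link to $(j+1,0,b',z)$ for every $b'$, with guard $\Adr_{j+2}(\theta)=b'$. When a guard is true, the visitor of $\theta$ is also the visitor of $\theta'$. Conversely, consecutive nodes visited by a request form a link with a true guard.

The rules are as follows.
\begin{enumerate}[label=(R\arabic*)]
\item The digits of $\sigma_0$ are axioms. For $1\le t<M$, a digit of $\sigma_t$ follows from the corresponding output wire at $t-1$. The value of a gate follows from the values of its two inputs.
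\item For $\theta=(0,0,b,t)$, the statement $\Adr_i(\theta)=d$ follows from $\alpha_t[1]=b$ and $\alpha_t[i]=d$. Also, $\rho_t[i]=d$ follows from $\Ans_i(\theta)=d$.
\item $\Cnt_{j,b,i}(z)=0$ is an axiom if the last $n-j$ digits of $z$ are zero. From $\Adr_{j+1}(j,0,b',z)=b'$ follows $\Car_{j,b,n}(z)=\mathbf 1\{b'=b\}$. The two premises $\Cnt_{j,b,i}(z)=d$ and $\Car_{j,b,i}(z)=\chi$ give
\begin{align*}
\Car_{j,b,i-1}(z)&=\lfloor(d+\chi)/q\rfloor &&\text{if } i>1,\\
\Cnt_{j,b,i}(z+1)&=(d+\chi)\bmod q &&\text{if } q^{n-j}\nmid z+1 .
\end{align*}
\item For $\theta=(j,0,b,z)$, the statement $\Nxt_i(\theta)=d$ follows from $\Adr_i(\theta)=d$ if $i\le j+1$. If $i>j+1$, it follows from $\Adr_{j+1}(\theta)=b$ and $\Cnt_{j,b,i}(z)=d$.
\item Given the guard of a link $\theta\to\theta'$, an $\Adr$ statement passes from $\theta$ to $\theta'$, and an $\Ans$ statement passes from $\theta'$ to $\theta$. A $\Nxt$ statement passes from $\theta$ to $\theta'$ if both nodes have the same $j$.
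\item For $\theta=(n-1,1,b,z)$ with $z<M$, the statement $\Ans_i(\theta)=d$ follows from $\Adr_n(\theta)=b$ and $\sigma_z[i]=d$. If $z\ge M$, then $\Ans_i(\theta)=0$ follows from $\Adr_n(\theta)=b$.
\end{enumerate}
Since visitors are unique, each rule takes true statements to a true statement.

For completeness, we show by induction on $t$ that all true wire statements at $t$, and all true statements at nodes visited by $t$, are derivable. Rule (R1) gives the digits of $\sigma_t$. Rule (R3) gives the counts at each $\nu_j(t)$, since it needs only $\Adr$ statements of earlier requests. Rules (R2), (R4) and (R5) then give the $\Adr$ and $\Nxt$ statements along the route of $t$, node by node, including every guard. At the last node $z=\alpha_t$, and either $\alpha_t\le t$ or $\alpha_t\ge M$. So (R6) gives the $\Ans$ statements there. Rule (R5) carries them back, (R2) gives $\rho_t$, and (R1) gives the remaining wires.

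\pstep{Step 4: The game.}
Each statement consists of an \emph{index} in $\Sigma^n$, namely $t$ or $z$, and a \emph{type}, which is all its other data. There are polynomially many types. The rules form polynomially many schemes, each with at most two premises, where a scheme for a link specifies both values of the changed digit. The side condition of a scheme can be checked in one pass over the digits of the conclusion's index. The index of a premise is obtained from it by doing nothing, subtracting one, or overwriting one digit. Each of these operations takes $O(n)$ lines and no extra register.

The game keeps the type in its line and the index in its registers. After the opening $u$, it loads the statement $\sigma_{M-1}[1]=\min\{u,1\}$. Prover selects, over several rounds, a scheme with the current type as its conclusion. If there is none, or its side condition fails, the game enters a nonaccepting loop. If the scheme is an axiom, the game accepts. Otherwise Refuter selects a premise, which becomes the current statement.

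If the statement is derivable, Prover wins by following a derivation. If it is not, every applicable scheme has an underivable premise, and Refuter wins by always selecting one. Step~3 now gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
We diagonalize as in the RAM time hierarchy theorem~\cite{CR}, and then prove the upper bound.

\pstep{Step 1: The diagonal program.}
Fix an algorithm $B$. Define a program $D$ whose input is $(P,S,k,\gamma)$, where $P$ is the text of a program. Its word length is $\omega=C\lambda$, with $C$ large enough for the construction below and for running $B$ with constant slowdown. It sets
\[
h=\lfloor\log_q(S/\lambda^{c_1})\rfloor,\qquad m=\max\{0,k-4\},\qquad n=2h+m .
\]
It builds the game of Lemma~\ref{lem:ram} for $P$ on the input $(P,S,k,\gamma)$. For the value task, it alters the first line so that every opening is treated as $u=1$. It writes the tables of the register race, padded to $S$ states, and the table of $\beta_0$. It then runs $B$. For the value task, $D$ outputs $1$ if $B$ reports $\Reg\le1$, and $0$ otherwise. For the action task, $D$ outputs $\min\{a_1,1\}$, where $a_1$ is the answer of $B$.

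The hard race is the one built when $P=D$. Since $n\le\lambda$, there is an absolute $c_0$ with $|\Lambda|\le\lambda^{c_0}$ for large $\lambda$. Take $c_1=c_0+3$. For large $\lambda$, the race then has at most $S$ states before padding, and $K|\Lambda|q^n\le N$. By Lemma~\ref{lem:race}, it is $k$-resolved, and $\Reg\le1$ or $\Reg\ge1+\gamma^N$.

Apart from running $B$, the program takes $O(Sq^k\lambda^{c_2})$ steps for an absolute $c_2$. Put $c=2c_1+c_2+2$. The assumption $S\ge k^c$ gives $\lambda=O(\log S+k)=O(S^{1/c})$, so $S=\Omega(\lambda^c)$. Hence $h\ge1$ for large $S$, and this work is $O(N/\lambda^{2c_1+2})$.

\pstep{Step 2: A fast algorithm errs.}
Suppose $B$ halts on the hard race within $N/\lambda^c$ steps. Then $D$ halts on $(D,S,k,\gamma)$ within $O(N/\lambda^{2c_1+2})$ steps. Since $q^n=\Omega(N/\lambda^{2c_1})$, the time allowed by Lemma~\ref{lem:ram} is $\Omega(N/\lambda^{2c_1+1})$. So that lemma applies when $S$ is large.

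In the value task, Prover wins exactly when $D$ outputs $1$, that is, when $B$ reports $\Reg\le1$. By Lemma~\ref{lem:race}, Prover wins exactly when $\Reg>1$. So $B$ errs.

In the action task, Prover wins after the opening $a_1$, and Refuter wins by opening with $1-\min\{a_1,1\}$. Thus $\Reg\le1$, while every policy that plays $a_1$ has regret at least $1+\gamma^N$. Again $B$ errs.

\pstep{Step 3: The upper bound.}
Use the benchmark $\beta_0$, and fix $a_0=w_0=0$. Consider the game whose positions are $(s_t^\cC,w_0^{t-1})$ for $1\le t<k$ and the triples~\eqref{eq:tracking} for $t\ge k$. It has $O(N)$ positions and moves. Call a position bad if $\tau^\cL<t$ and $s_t^\cC\ne\top$.

Whether $\tau^\cL<t$ depends only on $w_0^{t-1}$. As the race is resolved, we can test it by extending the disturbances with zeros and running $\beta_0$ from $s_{t-k}^\cL$ for $k$ steps, or from $s_0$ for $t$ steps if $t<k$. All these tests, and the table of $\beta_0$, take $O(k^2Sq^k)=O(N)$ steps. By~\eqref{eq:race}, $\Reg\le1$ if and only if the controller can avoid the bad positions. Backward search decides this in time linear in the size of the game.
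\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Use the following register game, with $h\ge1$. In the first $h+m$ rounds, Prover's symbols are written into the L-registers and the window registers. Call their contents $\zeta\in\Sigma^{h+m}$. In the $i$th of the next $h+m$ rounds, Prover either passes or calls register $i$. These rounds access a C-register, which stays zero. The round after a call accesses the called register and accepts if $u\ne d$. In all other cases the game ends in a nonaccepting loop. Refuter wins by answering correctly, so $\Reg\le1$.

The game has $O(h+m)$ lines, so for $h+m\le\lambda$ the race has at most $C\lambda^3q^h$ states, for a constant $C\ge1$. Take $h=\lfloor\log_q(S/(C\lambda^3))\rfloor$. This is positive for large $S\ge k^4$, and $K(2(h+m)+1)\le2\lambda^2$.

Let $\Regret(\pi)<1+\gamma^{2\lambda^2}$. Then $a_0=0$. By Lemma~\ref{lem:race}(b) and~\eqref{eq:race}, no honest sequence has a copy fault or acceptance in its first $2(h+m)+1$ rounds. After round $h+m$, the controller's state in $\States^\cC$ is the same for every $\zeta$.

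Suppose two contents with $\zeta[i]\ne\zeta'[i]$ also give the same memory state. Let Prover call $i$ in both cases. Up to the answer, the two honest sequences continue with repetitions of the controller's actions, the same symbols $v$, and $d=0$. By induction on time, the controller acts identically on them. Its answer is therefore wrong on one of them, which causes acceptance, a contradiction. Hence there are at least $q^{h+m}=\Omega(Sq^k/\lambda^3)$ memory states.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
The benchmark behaves as $\beta_0$ does on $w_0^{T-1}$ followed by zeros. So~\eqref{eq:race} holds with $\gamma^\tau$ replaced by $\mathbf 1\{\tau<T\}$. This function is nonincreasing, vanishes at $\infty$, and equals $1$ for $\tau\le N$. Both lower-bound proofs therefore apply with margin $1$.
\end{proof}

We turn to the ring system. For a policy that enters the C-part, an \emph{echo sequence} has $w_0$ ordinary and $w_t=(a_t,v_t)$ for $t\ge1$, with arbitrary bits $v_t$. A claim at time $t$ is \emph{false} if it differs from $d_t$ in~\eqref{eq:ring}.

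\begin{lemma}
\label{lem:ring}
Let $k\ge2$ and $\gamma^k\ge1/2$, and fix any robust benchmark for the ring system.
\begin{enumerate}[label=(\alph*)]
\item If Refuter wins the ring game with parameter $k$, then $(1-\gamma)\Reg\le12$.
\item A policy whose first action has $u=1$ satisfies $(1-\gamma)\Regret(\pi)\ge13$. For any other policy, suppose that on some echo sequence $t\ge2$ is the first time after time $1$ with a false claim or a target line. Then $(1-\gamma)\Regret(\pi)\ge12+\gamma^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiply all returns by $1-\gamma$, so that settling at $p$ at time $t$ contributes $p\gamma^t$. If $w_0=\dagger$, the benchmark earns $13$, which proves the first assertion of (b). Otherwise it enters the L-part, where waiting guarantees $12$, because the C-part gives at most $11$. From now on we omit the bonus, which contributes exactly $12$.

\pstep{Step 1: The worst continuation.}
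If only $\dagger$ arrives, the return from a state of the L-part does not depend on the actions. It is $-2$ from a holding state, $0$ from a waiting state or the prize state, and $p$ from an absorbing state with reward $p$. On any other sequence, a policy that makes no new commitment earns at least as much. Hence the robust value of a state and window equals the best return on the window followed by $\dagger\dagger\cdots$. A robust benchmark attains this return on that sequence. Its current action must therefore begin a best action sequence for it.

\pstep{Step 2: When the benchmark commits.}
Let $\tau\ge1$ be the first time at which $w_\tau$ is not ordinary, and suppose the benchmark is waiting at a time $t<\tau$.

Suppose first that, in the window extended by $\dagger$, the first letter that is not ordinary is a $\dagger$ at time $t'\le t+k$. Committing now earns $\gamma^t-3\gamma^{t'}<0$, while waiting throughout earns $0$. So the benchmark waits. Its return is therefore $0$ unless $\tau\ge2$ and $w_\tau$ is a challenge $?_d$. Assume this case.

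If $\tau>k$, the challenge first becomes visible at $t^*=\tau-k+1\ge2$, as the last letter of the window. On the extended window, committing at a time $t\in[t^*,\tau)$ earns exactly $\gamma^t-\gamma^\tau$. The unique best choice is $t^*$.

If $2\le\tau\le k$, the challenge is visible at time $1$. Committing then earns at least $\gamma-\gamma^\tau+5\gamma^\tau$. On the extended window, committing at a time $t>1$ earns at most
\[
\gamma^t-\gamma^\tau+10(\gamma^{\tau+1}-\gamma^{k+1})\le\gamma^t-\gamma^\tau+5\gamma^\tau,
\]
which is strictly less.

In both cases the benchmark commits at $t^*=\max\{1,\tau-k+1\}$ and holds $e=o(\ell_{t^*})=d_\tau$. Its rewards before time $\tau$ total $\gamma^{t^*}-\gamma^\tau\in[0,\gamma^\tau]$. So its return is always at most $11\gamma^\tau$, and it is at most $6\gamma^\tau$ if $d=d_\tau$. If $d\ne d_\tau$ and no $\dagger$ follows, its return is at least $10\gamma^{\tau+1}\ge7\gamma^\tau$, since $\gamma\ge2^{-1/2}$.

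\pstep{Step 3: The regret.}
For (a), let the controller enter the C-part, make true claims and follow a winning Refuter strategy. It loses nothing if $w_0=\dagger$. Otherwise, let $t\ge1$ be the first time at which $w_t$ is not an ordinary letter repeating its action. If there is no such time, both returns are $0$. If $w_t=\,?_{d_t}$, the controller earns $6\gamma^t$ and the benchmark earns no more. In every other case the controller earns $11\gamma^t$, and the benchmark earns no more because $\tau\ge t$.

For (b), if the line at time $t$ is a target, continue with ordinary letters. The controller earns $-\gamma^t$ and the benchmark earns $0$. Otherwise, replace $w_t$ by the challenge to the false claim, and continue with ordinary letters. By causality, the controller's actions through time $t$ are unchanged. It earns $6\gamma^t$, and the benchmark earns at least $7\gamma^t$.
\end{proof}

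\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We use ring systems with all rewards divided by $12$.

\pstep{Part (i).}
Let $\mathcal K$ be decidable in time $2^{O(k)}$. A language is decidable in deterministic time $2^{O(n)}$ if and only if an alternating Turing machine accepts it in space $O(n)$~\cite{CKS}. Apply this to $\{1^k:k\notin\mathcal K\}$, and enlarge the tape alphabet. We obtain an alternating machine that works on one initially blank tape of $k$ cells, senses its ends, and accepts exactly when $k\notin\mathcal K$.

A ring game simulates this machine. It outputs blanks while it receives $\#$, which happens at times $1,\dots,k$. By~\eqref{eq:ring}, the symbol $o(\ell_{t+1})$ written at step $t$ is read at step $t+k$. So from time $k+1$ on, the game travels around a circular tape of $k$ cells, initially blank. It marks the first cell and the simulated head. A move to the right advances the head mark. A move to the left takes one circuit, in which everything except the head mark is shifted forward by one cell. Prover makes the existential choices, Refuter makes the universal ones, and accepting states are targets. Thus Refuter wins exactly when $k\in\mathcal K$.

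If $k\in\mathcal K$, Lemma~\ref{lem:ring}(a) gives $(1-\gamma)\Reg\le1$. If $k\notin\mathcal K$, the game has finitely many positions, so Prover can force a target by some time $H$. On the echo sequence that follows this strategy, a policy that enters the C-part makes a false claim or reaches a target at a time in $[2,H]$. Here we use that the start line ignores the claim at time $1$. Lemma~\ref{lem:ring}(b) gives $(1-\gamma)\Reg\ge1+\gamma^H/12$.

Conversely, let $\mathcal K$ be a regret spectrum. Take $\gamma=1-1/(2k)$, so that $\gamma^k\ge1/2$. A finite turn-based discounted game with rational data can be solved exactly, with optimal stationary strategies, in time polynomial in its size and $1/(1-\gamma)$~\cite{HMZ}. A robust benchmark is an optimal stationary strategy in such a game on $\States\times\W^k$. Given this benchmark, $\Reg$ is obtained from a second such game on the triples~\eqref{eq:tracking} and a $k$-stage DP~\cite[Thm.~1]{PS}. For a fixed system the total time is $2^{O(k)}$.

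\pstep{Part (ii).}
By padding, some 2EXPTIME-complete language of nonempty binary words is decidable in time $2^{2^n}$. Let $\mathcal K$ contain the integers whose binary expansion is $1$ followed by a word of this language. A word of length $n$ gives $k\ge2^n$, so part (i) applies and yields both hardness and membership.

\pstep{Part (iii).}
Take the lines $\ell_1,0,1$, with outputs $\#,0,1$, no targets, and $\delta(\ell,d,u,v)=v$. The system has $s_0$ and its two absorbing successors, five states in the C-part and eleven in the L-part, for a total of $19$. Refuter wins, so $(1-\gamma)\Reg\le1$.

Let $(1-\gamma)\Regret(\pi)<1+1/48$. Since $\gamma^{2k}\ge1/4$, Lemma~\ref{lem:ring}(b) shows that $\pi$ enters the C-part and makes no false claim at times $2,\dots,2k$ on any echo sequence. Choose $v_1,\dots,v_{k-1}$ freely and put $v_t=0$ for $t\ge k$. At time $k+1$ the line is $0$, so all actions from then on are determined by the memory state. The claims at times $k+1,\dots,2k-1$ must be $v_1,\dots,v_{k-1}$. Hence these $2^{k-1}$ strings give distinct memory states.
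\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For large $|\States|\ge k^c$, the size $|\States|^2|\W|^k$ of the DP of Polatov and Sabag is a lower bound on deterministic running time, up to polylogarithmic factors. The memory of their controller is optimal in the same sense. Both bounds hold for benchmarks that attain the non-causal optimum. With the robust benchmark and $\gamma^k\ge1/2$, the exponential dependence on $k$ already occurs in a fixed system.

Three questions remain open. The time bound does not cover randomized algorithms. It also does not say whether the repeated sweeps of value iteration are necessary for general systems. Finally, we do not know how the cost grows with $k$ when the system and the discount factor are both fixed.

\end{document}
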